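\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{Learning and Support Recovery in Polynomial Time for\\ Mixtures of Product Distributions with Generic Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixtures of product distributions are a basic model for high dimensional data drawn from several subpopulations. Learning a mixture with $\ell$ components in dimension $n$ is not expected to be possible in time $\poly(n,\ell)$, because the problem contains sparse parity with noise. We show that this hardness depends on exceptional mixing weights. For \emph{every} choice of the components and all but a $\gamma$ fraction of the weight vectors, we learn the mixture to total variation distance $\epsilon$ in time $\poly(n,\ell,1/\epsilon,1/\gamma)$. The same holds after an inverse polynomial random perturbation of any given weights. No separation, rank or moment condition is placed on the components. The result covers finite alphabets as well as Gaussian, Poisson, Laplace and uniform coordinates. For $k$-sparse components the number of samples is logarithmic in $n$. If their separation is at least logarithmic, we also recover all supports exactly, with complexity polynomial in both $\ell$ and $k$.
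\end{abstract}

\section{Introduction}\label{sec:intro}

A finite mixture describes a population made of a few homogeneous groups. In its most common form, the features are independent within each group. This is the latent class model of the social sciences and the naive Bayes model of machine learning. It also includes mixtures of axis-aligned Gaussians.

The algorithmic study of such mixtures goes back to \cite{kmrrss,fm} and has two goals. In \emph{density estimation} one wants a distribution close to the mixture. In \emph{parameter estimation} one wants the components themselves. Mazumdar and Pal \cite{mp} considered an intermediate goal for sparse components, namely finding the support of each one. For a wide range of coordinate distributions they showed that the number of samples can be logarithmic in the dimension $n$. Their bound is at least exponential in the number of components $\ell$, as are the general density estimation bounds of \cite{fos,cm}. This leaves the question of when polynomial dependence on $\ell$ is possible.

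There is a well-known obstacle. Fix a hidden set of $k$ coordinates, draw a uniform binary string with even parity on this set, and flip one fixed coordinate of the set with probability $0.1$. The result is a uniform mixture of $\ell=2^{k-1}$ product distributions. Finding the hidden set is the sparse parity with noise problem, whose statistical query complexity is $n^{\Omega(\log\ell)}$ for $k\le\sqrt n$ \cite{bfjkmr,cm}. Polynomial-time algorithms have avoided this example by restricting the \emph{components}: they are assumed to be far apart, linearly independent, randomly perturbed, or Gaussian with a common covariance.

In this paper the components are arbitrary. We assume only that the $\ell$ \emph{mixing weights} contain a little randomness, and we prove that density estimation then takes fully polynomial time. Parameter estimation and support recovery under logarithmic separation follow as consequences.

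\subsection{Notations}\label{sec:notation}

Let $[n]=\{1,\dots,n\}$, and let $\Sigma$ be an alphabet of size $b\ge2$. An \emph{interval} is a set $(s,t]=\{s+1,\dots,t\}\subseteq[n]$, possibly empty. Intervals $A=(s,j]$ and $B=(j,t]$ are \emph{adjacent}, and their union is written $AB$. The restriction of a string $x$ to $I$ is $x_I$, and juxtaposition of strings means concatenation.

Functions on $\Sigma^I$ are treated as vectors, so $\|f\otimes g\|_1=\|f\|_1\|g\|_1$. A function on $\Sigma^{AB}$ is also treated as a matrix with rows indexed by $\Sigma^A$ and columns by $\Sigma^B$. The marginal of a distribution $P$ on $I$ is $P^I$, with $P^\emptyset=1$. If a string $x$ occupies the coordinates $I$, we shorten $P^I(x)$ to $P(x)$. The squared Hellinger distance is $\mathsf H^2(\mu,\nu)=1-\sum_\sigma\sqrt{\mu(\sigma)\nu(\sigma)}$, with an integral in the case of densities. A ratio with zero denominator is taken to be $0$, and $\sign(0)=1$.

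A \emph{model} is a distribution given by two programs: a sampler, and a deterministic evaluator of its probabilities. We count arithmetic operations, treat linear programs and symmetric eigenvalue problems as solvable in polynomial time, and do not track rounding. The degrees hidden in $\poly(\cdot)$ are absolute constants. The parameters $\epsilon,\gamma,\rho,\delta$ lie in $(0,1]$ and, like $\ell$ and $k$, are known to the algorithms.

\subsection{Formal Problem Statements}\label{sec:formal}

\paragraph{Mixtures of Product Distributions.}
We receive independent samples from
\[
P=\sum_{i=1}^{\ell}p_iP_i,\qquad P_i=P_{i,1}\otimes\dots\otimes P_{i,n}.
\]
The $P_{i,t}$ are arbitrary unknown distributions on $\Sigma$. They are fixed first, and the unknown weights are then drawn once, as follows.

\begin{assumption}[Generic Weights]\label{as:generic}
We have $p_i=q_i/(q_1+\dots+q_\ell)$, where $q_1,\dots,q_\ell\ge0$ are independent, $\E q_i\le1$, and each $q_i$ has a density bounded by $1/\rho$.
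\end{assumption}

Standard exponential $q_i$ give the uniform distribution on the simplex, with $\rho=1$. Taking $q_i$ uniform on $[p_i^0/2,\,p_i^0/2+\rho]$ gives a small perturbation of any prescribed weights $p^0$.

\begin{defn}[Density Estimation]
An algorithm learns $P$ to error $\epsilon$ if it returns a model $Q$ with $\|Q-P\|_1\le\epsilon$. Its time bound must also cover one run of the sampler or evaluator of $Q$.
\end{defn}

\paragraph{Mixtures with Sparse Components.}
Here a null distribution $P_0$ on $\Sigma$ is known, and $\supp(P_i)=\{t:P_{i,t}\ne P_0\}$. The mixture is \emph{$(k,\delta)$-sparse} if every support has size at most $k$ and $\|P_{i,t}-P_0\|_1\ge\delta$ whenever $t\in\supp(P_i)$. In the MD setting of \cite{mp}, the $P_{i,t}$ come from a known one-parameter family and $P_0$ is the member with parameter zero. We do not need to know the family.

\begin{defn}[Exact Support Recovery]
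An algorithm achieves exact support recovery if it returns the sets $\supp(P_1),\dots,\supp(P_\ell)$ in some order.
\end{defn}

\subsection{Discussion on Our Results and Other Related Works}

\paragraph{Density Estimation:}
Our main result (Theorem~\ref{thm:main}) learns $P$ under Assumption~\ref{as:generic} in time $\poly(n,\ell,b,1/\rho,1/\epsilon,1/\gamma)$, where $\gamma$ is the failure probability. For binary coordinates and worst-case weights, Feldman, O'Donnell and Servedio \cite{fos} obtained time $(n/\epsilon)^{O(\ell^3)}$, and Chen and Moitra \cite{cm} lowered the exponent to $O(\ell^2)$. Axis-aligned Gaussians with constant $\ell$ were treated in \cite{fos06}.

Spectral methods are polynomial in $\ell$ under full rank conditions on the components \cite{ahk,jo}. Smoothed tensor decomposition \cite{bcmv} allows $\ell$ to be a fixed power of the dimension, but it perturbs every parameter of every component, which in particular destroys sparsity. For the related problem of learning decision trees, \cite{kst} perturbs the distribution of every input coordinate. We perturb only $\ell$ numbers. To our knowledge, Theorem~\ref{thm:main} is the first polynomial-time guarantee that allows all product components.

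For Gaussians with identity covariance, the implicit moment method \cite{ll,dk} gave polynomial-time algorithms under separation or boundedness conditions. Density estimation without these conditions was recently obtained in \cite{td}, for all weights. The implicit moment method works with positive semidefinite matrices of parameter moments, and therefore needs to estimate powers of each parameter. A single bit gives no unbiased estimate of the square of its bias, and the parity example shows that this is a real limitation.

\paragraph{Parameter Estimation and Support Recovery:}
Theorem~\ref{thm:param} recovers the components when $\sum_t\mathsf H^2(P_{i,t},P_{i',t})$ is at least logarithmic for all $i\ne i'$. For general product components, the polynomial-time clustering algorithms of \cite{cr,hl,kss} require separation polynomial in $\ell$. Polylogarithmic separation was handled in \cite{ll} for translates of a single Poincar\'e distribution. Logarithmic squared separation is the threshold for estimating spherical Gaussian mixtures from polynomially many samples in the worst case \cite{rv}. The identification algorithm of \cite{gjmrs} uses a different, coordinatewise separation condition and is exponential in $\ell$.

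Theorem~\ref{thm:sparse} achieves exact support recovery with $\poly(\ell,k)\log n$ samples when the other parameters are fixed. It needs no moment structure, so it also applies to Bernoulli coordinates, which the MD setting of \cite{mp} excludes. It does not contain the result of \cite{mp}, which needs no separation and treats exactly uniform weights.

\paragraph{Main Technical Contribution}
Cut the coordinates into a left part and a right part. We show that, for generic weights, each component has either its left half near the column space of the resulting matrix or its right half near the row space. Moving the cut from left to right then places every component near an explicit space of polynomial dimension. This space is built from the mixture alone, even if the components are not identifiable. Given the space, adding one more coordinate is a linear fitting problem.

Repeating this step directly fails for two reasons. First, accuracy is lost at every step. We restore it with an identity that \emph{squares} the error of such a space at a polynomial cost in dimension. Second, each model would call earlier models many times. We remove the recursion by replacing each model with a table of polynomial size.

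Several ingredients have precedents. The exact form of our dichotomy reflects a classical property of matrices of maximum rank in a linear space; see Lov\'asz \cite{lovasz}. Our spaces have the form of tangent spaces to tensor trains \cite{hrs}, and the squaring identity is a discrete Duhamel expansion. The fitting step is a minimum distance estimate \cite{yatracos}, made efficient by barycentric spanners \cite{ak}. The table construction follows work on learning low-rank sequence models from queries. Spanning sets of prefixes are used by Liu and Moitra \cite{lm}, and a linear program over the whole history by Golowich, Liu and Shetty \cite{gls}. Those works are given a query oracle, while we have only samples.

\paragraph{Organization:}
Section~\ref{sec:prelims} contains the dichotomy and two basic tools. Section~\ref{sec:density} gives the density estimation algorithm, and Section~\ref{sec:support} gives parameter estimation and support recovery. Appendix~\ref{app:main} proves the results of these two sections. Appendix~\ref{app:prelim} proves the lemmas of Section~\ref{sec:prelims}, and Appendix~\ref{app:technical} collects standard facts.

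\section{Preliminaries}\label{sec:prelims}

\begin{defn}[Exposed Components]\label{def:exposed}
Fix $\theta>0$, $G\ge1$ and nonempty adjacent intervals $A,B$. Component $i$ is \emph{left-exposed} at $(A,B)$ if
\[
\|P_i^A-P^{AB}g\|_1\le\theta\quad\text{for some } g:\Sigma^B\to[-G,G].
\]
It is \emph{right-exposed} if $\|P_i^B-(P^{AB})^{\top}f\|_1\le\theta$ for some $f:\Sigma^A\to[-G,G]$. The mixture is \emph{$(\Lambda,G,\theta)$-regular} if all $p_i\ge1/\Lambda$ and, at every such pair $(A,B)$, every component is left-exposed or right-exposed.
\end{defn}

The next lemma is the only place where density estimation uses the randomness of the weights.

\begin{lemma}\label{lem:regular}
Let $\theta\in(0,1]$, $\Lambda=36\ell^2/(\rho\gamma^2)$ and $G=2\Lambda n^3/\theta$. Under Assumption~\ref{as:generic}, the mixture is $(\Lambda,G,\theta)$-regular with probability at least $1-\gamma/2$.
\end{lemma}

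\noindent\textbf{Example:} \textit{Let the components be the point masses on the four strings $(u,v,u\oplus v)$, with weights $p_{uv}$. For $A=\{1\}$ and $B=\{2\}$, the matrix $P^{AB}$ is $(p_{uv})$. With uniform weights it has rank one, and no component is exposed for $\theta<1$. As soon as $p_{00}p_{11}\ne p_{01}p_{10}$, every component is exposed for a large enough $G$.}

\medskip
The matrix $P^{AB}$ is exponentially large and its entries can be exponentially small. We access it through a bounded kernel.

\begin{lemma}\label{lem:kernel}
Suppose all $p_i\ge1/\Lambda$. Let $Q^A,Q^B,Q^{AB}$ be distributions within $\ell_1$ distance $\eta$ of $P^A,P^B,P^{AB}$. Define
\[
h^\star=\frac{P^{AB}}{P^A\otimes P^B},\qquad h=\min\Big(\Lambda,\frac{Q^{AB}}{Q^A\otimes Q^B}\Big).
\]
Then $h^\star$ has rank at most $\ell$, its entries lie in $[0,\Lambda]$, and $\E_{Q^A\otimes Q^B}|h-h^\star|\le3\Lambda\eta$.
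\end{lemma}

\begin{defn}[Atoms and Dictionaries]
An \emph{atom} on $I$ is a function $\phi:\Sigma^I\to\R$, given by an evaluator, together with a model $\nu$ such that $|\phi|\le\nu$. A \emph{$(D,M,\alpha)$-dictionary} for $I$ is a list of at most $D$ atoms $\phi_a$ such that for every $i\in[\ell]$ there is a vector $c$ with
\[
\|c\|_1\le M\qquad\text{and}\qquad\Big\|P_i^I-\sum_ac_a\phi_a\Big\|_1\le\alpha .
\]
We always take $M\ge1$.
\end{defn}

The algorithm never needs to find these vectors $c$. Tensor products of atoms are atoms, and we write $\D\otimes\D'$ for the list of all pairwise products. The list $\{1\}$ is an exact dictionary for the empty interval. The list $\mathcal E$ of the $b$ point masses is an exact dictionary for a single coordinate. A dictionary suffices to learn the mixture.

\begin{lemma}\label{lem:fit}
Given a $(D,M,\alpha)$-dictionary for $I$, we can find, with probability at least $1-\gamma_0$, a linear combination $F$ of its atoms with $\|F-P^I\|_1\le15D\alpha$. This takes $\poly(n,D,M,1/\alpha,1/\gamma_0)$ samples, operations and calls to the atoms.
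\end{lemma}

It will be important that the loss $15D$ does not depend on $M$.

\section{Density Estimation}\label{sec:density}

\subsection{Finite Alphabets}

We learn the marginals on all intervals in order of length. The first step is a converse of Lemma~\ref{lem:fit}: models of the mixture yield a dictionary for its components.

\begin{lemma}\label{lem:extract}
Let the mixture be $(\Lambda,G,\theta)$-regular, and let $\eta,\gamma_0\in(0,1)$ satisfy
\[
\alpha_0\triangleq\theta+15G\Lambda\sqrt{\eta/\gamma_0}\le1 .
\]
Suppose we have models of error at most $\eta$ for the marginals on $I$ and all its subintervals. With probability at least $1-2n\gamma_0$, we can construct an $(nb\ell^2,\ \ell\Lambda^2G^2,\ 3\alpha_0)$-dictionary for $I$. The construction, and each later call to an atom, takes $\poly(n,\ell,b,\Lambda,1/\eta,1/\gamma_0)$ operations and calls to the models.
\end{lemma}

The idea is to look at the first cut $j$ at which component $i$ is right-exposed. At the preceding cut it must be left-exposed. Its factors before and after coordinate $j$ therefore lie near known spaces of dimension at most $\ell$, and its factor at $j$ lies in $\R^\Sigma$.

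With $\theta=\eta^{1/4}$, Lemmas~\ref{lem:regular} and \ref{lem:extract} turn models of error $\eta$ into dictionaries of error about $\eta^{1/4}$. The next lemma more than recovers this loss. It uses no samples.

\begin{lemma}\label{lem:square}
Suppose $\D^I$ is a $(D,M,\alpha)$-dictionary for each interval $I\subseteq J$, with $\D^\emptyset=\{1\}$. For each nonempty $(s,t]\subseteq J$, the list
\begin{equation}\label{eq:square}
\bigcup_{j=s+1}^{t}\Big(\big(\D^{(s,j-1]}\otimes\mathcal E\big)\cup\D^{(s,j]}\Big)\otimes\D^{(j,t]}
\end{equation}
is a $(2nbD^2,\ 3nM^2,\ 2n\alpha^2)$-dictionary for $(s,t]$.
\end{lemma}

Five applications bring the error from about $\eta^{1/4}$ to about $\eta^8$, and the number of atoms remains independent of $\eta$. Lemma~\ref{lem:fit} then gives very accurate evaluators. These still call the earlier models, so we spend some accuracy to remove the calls.

\begin{lemma}\label{lem:compress}
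There is an absolute constant $c$ for which the following holds. Suppose all $p_i\ge1/\Lambda$, and let $\eta,\gamma_0\in(0,1)$. Suppose that for every interval $I\subseteq J$ we can evaluate a function $F^I$ with
\[
\|F^I-P^I\|_1\le\beta\triangleq\eta^5\Big(\frac{\gamma_0}{2n\ell b\Lambda}\Big)^{c}.
\]
With probability at least $1-\gamma_0$, we can construct a model $Q$ with $\|Q-P^J\|_1\le\eta$, using $\poly(n,\ell,b,1/\eta,1/\gamma_0)$ samples, operations and evaluations. The sampler and evaluator of $Q$ run within the same bound. They use neither the functions $F^I$ nor further samples.
\end{lemma}

\begin{algorithm}[htbp]
\caption{\textsc{Learn the Mixture}}\label{algo:main}
\begin{algorithmic}[1]
\REQUIRE Samples from $P$ and a working accuracy $\eta$.
\FOR{each nonempty interval $J=(s,t]$, in order of increasing length}
\STATE Set $\D^\emptyset=\{1\}$. For each nonempty interval $I\subsetneq J$, build $\D^I$ from the stored models by Lemma~\ref{lem:extract}.
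\STATE Set $\D^J=\D^{(s,t-1]}\otimes\mathcal E$.
\STATE Repeat five times: simultaneously replace all $\D^I$, $\emptyset\ne I\subseteq J$, by the lists \eqref{eq:square}.
\STATE For each interval $I\subseteq J$, fit $F^I$ from $\D^I$ by Lemma~\ref{lem:fit}, with $F^\emptyset=1$.
\STATE Build $Q^J$ from the $F^I$ by Lemma~\ref{lem:compress}. Store $Q^J$ and discard all $\D^I$ and $F^I$.
\ENDFOR
\STATE Return the stored models.
\end{algorithmic}
\end{algorithm}

Combining the lemmas gives our main theorem.

\begin{thm}\label{thm:main}
Let $P_1,\dots,P_\ell$ be arbitrary product distributions on $\Sigma^n$, and let the weights satisfy Assumption~\ref{as:generic}. For a suitable $\eta$, Algorithm~\ref{algo:main} uses
\[
\poly(n,\ell,b,1/\rho,1/\epsilon,1/\gamma)
\]
samples and time. With probability at least $1-\gamma$ over the weights, the samples and its own randomness, it learns $P$ and all its interval marginals to error $\epsilon$.
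\end{thm}

\begin{rmk}
The exceptional weights form a set of probability at most $\gamma/2$ that does not depend on the samples. For every other weight vector, the algorithm succeeds with probability at least $1-\gamma/2$. In particular, for any components, all but a $\gamma$ fraction of the simplex is learnable in polynomial time.
\end{rmk}

\begin{rmk}[Uniform weights]
The weights may be exactly uniform if a single known coordinate is generic instead. Suppose $x_1$ is binary and the numbers $\mu_i=P_{i,1}(1)$ are independent with densities bounded by $1/\rho$. Given $x_1=1$, the other coordinates satisfy Assumption~\ref{as:generic} with $q_i=\mu_i$. Given $x_1=0$, they satisfy it with $q_i=1-\mu_i$. We estimate the law of $x_1$ and apply Theorem~\ref{thm:main} to each value whose probability is not much smaller than $\epsilon$.
\end{rmk}

\subsection{Real-Valued Coordinates}

\begin{assumption}\label{as:real}
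For a known $R\ge1$, every coordinate distribution satisfies $\E|x|\le R$. Either all of them are supported on the integers, or each has a density whose total variation as a function is at most $R$.
\end{assumption}

This covers Poisson, Gaussian, Laplace and uniform coordinates, with $R$ polynomial in their means, scales and inverse scales. The scales may be unknown and may vary across components and coordinates.

\begin{coro}\label{coro:real}
Under Assumptions~\ref{as:generic} and \ref{as:real}, a mixture of $\ell$ product distributions on $\R^n$ can be learned to error $\epsilon$, with probability at least $1-\gamma$, using $\poly(n,\ell,R,1/\rho,1/\epsilon,1/\gamma)$ samples and time.
\end{coro}

\section{Exact Support Recovery}\label{sec:support}

Some condition is needed to identify general product components. For example, two components that differ in only one coordinate mix to a single product distribution. We use the separation
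\[
\Delta\triangleq\min_{i\ne i'}\sum_{t=1}^n\mathsf H^2(P_{i,t},P_{i',t}).
\]
Split the coordinates at random into two parts $A$ and $B$. When $\Delta$ is large, the value $h^\star(x_A,x'_B)$ reveals whether two samples $x,x'$ come from the same component. Theorem~\ref{thm:main} and Lemma~\ref{lem:kernel} allow us to compute this test. Below, $C$ denotes a sufficiently large absolute constant.

\begin{thm}\label{thm:param}
Suppose Assumption~\ref{as:generic} holds and $\Delta\ge C\log(2\ell/(\rho\gamma\epsilon))$. Using $\poly(n,\ell,b,1/\rho,1/\epsilon,1/\gamma)$ samples and time, we can compute estimates that, with probability at least $1-\gamma$ and after relabeling, satisfy
\[
|\widehat p_i-p_i|\le\epsilon\quad\text{and}\quad\|\widehat P_{i,t}-P_{i,t}\|_1\le\epsilon\qquad\text{for all }i\in[\ell],\ t\in[n].
\]
\end{thm}

For sparse mixtures, generic weights also make the union of the supports visible in the single-coordinate marginals. This makes the sample complexity logarithmic in the dimension.

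\begin{thm}\label{thm:sparse}
Let the mixture be $(k,\delta)$-sparse and satisfy Assumption~\ref{as:generic}. There is an algorithm that uses
\[
m=\poly(\ell,k,b,1/\delta,1/\rho,1/\epsilon,1/\gamma)\cdot\log(2n)
\]
samples and $O(nm)$ time, and with probability at least $1-\gamma$ does the following.
\begin{enumerate}
\item It finds the union of the supports and learns $P$ to error $\epsilon$.
\item If $\Delta\ge C\log(2\ell/(\rho\gamma\delta))$, it achieves exact support recovery.
\end{enumerate}
The same holds for real-valued coordinates under Assumption~\ref{as:real}, which is then also imposed on $P_0$, with $R$ in place of $b$.
\end{thm}

Since $\mathsf H^2(\mu,\nu)\ge\|\mu-\nu\|_1^2/8$, the separation condition holds whenever any two supports differ in at least $8C\delta^{-2}\log(2\ell/(\rho\gamma\delta))$ coordinates.

\begin{rmk}[Computational complexity]
The degrees of our polynomials are large, and we have not tried to optimize them. The density estimate is improper: it can be sampled and evaluated, but it is not itself a mixture of $\ell$ product distributions.
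\end{rmk}

\appendix

\section{Detailed Proofs}\label{app:main}

\subsection{Density Estimation}

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
\emph{One cut.} Write $I=AB$ with $A,B$ nonempty. We construct $\ell$ atoms on $A$ that approximate every left-exposed component. Let $h,h^\star$ be as in Lemma~\ref{lem:kernel}, and put $N=\lceil\ell/\eta\rceil$ and $\lambda=3\Lambda\sqrt{\eta/\gamma_0}$. Draw $z^1,\dots,z^N$ independently from $Q^B$. Define linear maps $T,T^\star:\R^N\to L^2(Q^A)$ by
\[
Tc=\frac1{\sqrt N}\sum_ac_a\,h(\cdot,z^a),\qquad T^\star c=\frac1{\sqrt N}\sum_ac_a\,h^\star(\cdot,z^a).
\]
The expected squared Hilbert--Schmidt norm of $T-T^\star$ is $\E_{Q^A\otimes Q^B}(h-h^\star)^2\le3\Lambda^2\eta$. Hence $\|T-T^\star\|\le\lambda$ with probability at least $1-\gamma_0/3$. Since $T^\star$ has rank at most $\ell$, the $(\ell+1)$st singular value of $T$ is then at most $\lambda$.

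The entries of the Gram matrix of $T$ are expectations of bounded functions under $Q^A$. By sampling, estimate this matrix to operator norm error $\lambda^2$, with failure probability $\gamma_0/3$. Let $w_1,\dots,w_\ell$ be top orthonormal eigenvectors of the estimate, and let $\Pi$ project onto their span. By Weyl's inequality, the remaining eigenvalues of the estimate are at most $2\lambda^2$. Therefore $\|Tc\|^2\le3\lambda^2\|c\|_2^2$ whenever $\Pi c=0$. Define
\[
\phi_r=\Lambda^{-1}\,Q^A\cdot Tw_r,\qquad r\in[\ell],
\]
where the product is pointwise. Cauchy--Schwarz gives $|Tw_r|\le\Lambda$ everywhere, so $\phi_r$ is an atom with model $Q^A$.

For each left-exposed component $i$, fix a witness $g$ before the $z^a$ are drawn. Put $c_a=g(z^a)/\sqrt N$, so that $\|c\|_2\le G$. The function $T^\star c$ is an average of $N$ independent terms with mean
\[
u(x)=\E_{z\sim Q^B}\,h^\star(x,z)g(z),
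\]
and $\E\|T^\star c-u\|^2\le\Lambda^2G^2/N$. By Markov's inequality, $\|T^\star c-u\|\le G\lambda$ for all these components with probability at least $1-\gamma_0/9$. In that case
\[
\|u-T\Pi c\|\le\|u-T^\star c\|+\|(T^\star-T)c\|+\|T(c-\Pi c)\|\le4G\lambda .
\]
We also have
\[
\|Q^A\cdot u-P^{AB}g\|_1\le G\Lambda\,\|Q^A\otimes Q^B-P^A\otimes P^B\|_1\le2G\Lambda\eta\le G\lambda .
\]
Since $\|Q^A\cdot f\|_1\le\|f\|_{L^2(Q^A)}$ for every $f$, we conclude that
\[
\|P_i^A-Q^A\cdot T\Pi c\|_1\le\theta+5G\lambda=\alpha_0 .
\]
Here $Q^A\cdot T\Pi c=\sum_r\Lambda\langle w_r,c\rangle\phi_r$, and the coefficients have $\ell_1$ norm at most $\sqrt\ell\,\Lambda G$. The total failure probability is at most $\gamma_0$. Exchanging $A$ and $B$ gives $\ell$ atoms on $B$ with the same guarantee for right-exposed components.

\emph{All cuts.} Let $I=(s,t]$. For $s<j<t$, let $\mathcal L_j$ and $\mathcal R_j$ be the lists just constructed on $(s,j]$ and $(j,t]$. Put $\mathcal L_s=\mathcal R_t=\{1\}$. Regard every component as left-exposed at the cut $s$ and right-exposed at the cut $t$. The dictionary is
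\[
\bigcup_{j=s+1}^t\mathcal L_{j-1}\otimes\mathcal E\otimes\mathcal R_j ,
\]
which has at most $nb\ell^2$ atoms.

Given $i$, let $j\in(s,t]$ be the first cut at which $i$ is right-exposed. Then $i$ is left-exposed at $j-1$, either by convention or by regularity. In the factorization $P_i^I=P_i^{(s,j-1]}\otimes P_{i,j}\otimes P_i^{(j,t]}$, replace the outer factors by their approximations. The error is at most $\alpha_0+(1+\alpha_0)\alpha_0\le3\alpha_0$, and the coefficient norm is at most $\ell\Lambda^2G^2$. A union bound over at most $2n$ lists completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Fix $i$. For each interval $I\subseteq J$, let $f^I$ be an approximation of $P_i^I$ provided by $\D^I$, with $f^\emptyset=1$. For $s<j\le t$ define
\[
d_j=f^{(s,j-1]}\otimes P_{i,j}-f^{(s,j]} .
\]
Both terms are within $\alpha$ of $P_i^{(s,j]}$, so $\|d_j\|_1\le2\alpha$. Since $P_i$ is a product distribution,
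\[
d_j\otimes P_i^{(j,t]}=f^{(s,j-1]}\otimes P_i^{(j-1,t]}-f^{(s,j]}\otimes P_i^{(j,t]} .
\]
The sum over $j$ telescopes to $P_i^{(s,t]}-f^{(s,t]}$. Consequently
\[
P_i^{(s,t]}-\Big(f^{(s,t]}+\sum_{j=s+1}^td_j\otimes f^{(j,t]}\Big)=\sum_{j=s+1}^td_j\otimes\big(P_i^{(j,t]}-f^{(j,t]}\big).
\]
The right side has norm at most $2n\alpha^2$. The expression in parentheses on the left is a combination of the atoms \eqref{eq:square}, because the term $j=t$ of that list contains $\D^{(s,t]}$. Its coefficient norm is at most $M+2nM^2\le3nM^2$. The list has at most $n(b+1)D^2\le2nbD^2$ atoms.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Renumber the coordinates so that $J=(0,m]$, and write $x_{\le j}$ for $x_{(0,j]}$. Set
\[
N=\Big\lceil\frac{32n^2\ell}{\eta\gamma_0}\Big\rceil,\qquad L=\frac{8bn^2}{\eta},\qquad\tau=\frac{\eta}{192n^2\ell^2L^2}.
\]
Draw independent samples $y^1,\dots,y^N,z^1,\dots,z^N$ from $P^J$.

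\emph{Step 1: the tables.} For every $0\le t<m$ and $\sigma\in\Sigma$, define $N\times N$ matrices
\[
U_j(a,a')=\frac{P\big(y^a_{\le j}\,z^{a'}_{(j,t]}\,\sigma\big)}{P(y^a_{\le j})\,P\big(z^{a'}_{(j,t]}\big)},\qquad
V_j^{\sigma'}(a,a')=\frac{P\big(y^a_{\le j-1}\,\sigma'\,z^{a'}_{(j,t]}\,\sigma\big)}{P(y^a_{\le j-1})\,P\big(z^{a'}_{(j,t]}\big)} .
\]
Here $0\le j\le t$ for $U_j$, while $1\le j\le t$ and $\sigma'\in\Sigma$ for $V_j^{\sigma'}$. We suppress the dependence on $(t,\sigma)$. All entries lie in $[0,\Lambda]$, because $\sum_ip_iP_i(y)P_i(z)\le\Lambda P(y)P(z)$. Let $\widehat U_j,\widehat V_j^{\sigma'}$ be obtained by using the functions $F^I$ in place of $P$. These tables are all that $Q$ stores.

There are at most $2n^2b^2N^2$ entries. Each involves three errors: the relative errors of the two factors in the denominator, and the error of the numerator divided by the true denominator. Since $y^a$ and $z^{a'}$ are independent samples, each error has expected absolute value at most $\beta$. With probability at least $1-\gamma_0/2$, all of them are at most $\beta_1=12n^2b^2N^2\beta/\gamma_0$.

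The ratio $\tau/N^2$ is at least $\eta^5$ divided by a fixed polynomial in $n,\ell,b,1/\gamma_0$. A large enough constant $c$ therefore ensures $4\Lambda\beta_1\le\tau$, and in particular $\beta_1\le1/10$. Every table entry then has error at most
\[
\frac{\beta_1+\Lambda(2\beta_1+\beta_1^2)}{(1-\beta_1)^2}\le4\Lambda\beta_1\le\tau .
\]

\emph{Step 2: the model.} We define $Q$ one symbol at a time. Given $x_{\le t}$, the numbers $w_j=Q(x_{\le j})$ for $j\le t$ have already been computed, and $1=w_0\ge w_1\ge\dots\ge w_t$. For each $\sigma$, use a fixed deterministic solver to find row vectors $c^0,\dots,c^t\in\R^N$ with $c^0=(1,0,\dots,0)$ and
\begin{equation}\label{eq:lp}
\|c^j\|_1\le2\ell w_j,\qquad\big\|c^{j-1}\widehat V_j^{x_j}-c^j\widehat U_j\big\|_\infty\le4\ell\tau w_{j-1}\qquad(1\le j\le t).
\end{equation}
This is a linear program. Put $o_\sigma=\max\big(0,\sum_ac^t_a\widehat U_t(a,1)\big)$ and $Q(\sigma\mid x_{\le t})=o_\sigma/\sum_{\sigma'}o_{\sigma'}$. If some program is infeasible or the sum is zero, use the uniform distribution. Sampling or evaluating $Q$ takes at most $nb$ linear programs of polynomial size.

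\emph{Step 3: typical strings.} For a string $u$ on an interval, let $v(u)=(P_i(u)/P(u))_{i\in[\ell]}\in\R^\ell$. Call a string $x$ with $P(x)>0$ \emph{typical} if, for all $1\le j\le t\le m$:
\begin{enumerate}
\item[(T1)] $v(x_{\le j})$ is a combination of the $v(y^a_{\le j})$ with coefficients of $\ell_1$ norm at most $\ell$;
\item[(T2)] $v(x_{(j,t]})$ is a combination of the $v(z^a_{(j,t]})$ with coefficients of $\ell_1$ norm at most $\ell$;
\item[(T3)] $P(x_{\le j-1})\,P(x_{(j,t]})\le L\,P(x_{\le t})$.
\end{enumerate}
By Lemma~\ref{lem:span}, the $P$-mass of the strings that violate (T1) or (T2) has expectation at most $2n^2\ell/N$. This mass is at most $\eta/8$ with probability at least $1-\gamma_0/2$. For $x\sim P$, the ratio $P(x_{\le j-1})P(x_{(j,t]})/P(x_{\le t})$ has expectation at most $b$. So (T3) fails on mass at most $n^2b/L=\eta/8$. From now on we assume that the tables are accurate and that the typical strings have mass at least $1-\eta/4$.

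\emph{Step 4: one prediction.} Let $x$ be typical and suppose $w_j/P(x_{\le j})\in[1/2,2]$ for all $j\le t$. We claim that, for every $\sigma$, the program \eqref{eq:lp} is feasible and
\begin{equation}\label{eq:predict}
|o_\sigma-P(x_{\le t}\,\sigma)|\le\zeta\,P(x_{\le t}),\qquad\zeta\triangleq16n\ell^2L\tau=\frac{\eta}{12nL}.
\end{equation}
For $c\in\R^N$ and a string $z$ on $(j,t]$, write
\[
\Psi_j(c;z)=\sum_ac_a\frac{P(y^a_{\le j}\,z\,\sigma)}{P(y^a_{\le j})} .
\]
For any vectors $c^{j-1},c^j$, define
\[
e_j(z)=\frac{\Psi_{j-1}(c^{j-1};x_jz)-\Psi_j(c^j;z)}{P(z)} .
\]
Because the components are product distributions, $e_j(z)$ is a linear function of $v(z)$. Its values at the strings $z^{a'}_{(j,t]}$ are the entries of $c^{j-1}V_j^{x_j}-c^jU_j$.

For feasibility, multiply the coefficients in (T1) by $P(x_{\le j})$. This gives vectors $c^j$ with $\|c^j\|_1\le\ell P(x_{\le j})\le2\ell w_j$ and $\Psi_j(c^j;z)=P(x_{\le j}\,z\,\sigma)$ for all $z$. The last identity also holds for $c^0$. Thus every $e_j$ vanishes. Passing to the estimated tables changes each entry by at most $\tau(\|c^{j-1}\|_1+\|c^j\|_1)\le4\ell\tau w_{j-1}$, so \eqref{eq:lp} holds.

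Now take any solution of \eqref{eq:lp}. Passing back to the true tables gives $|e_j(z^{a'}_{(j,t]})|\le8\ell\tau w_{j-1}$ for all $a'$. By linearity and (T2), $|e_j(x_{(j,t]})|\le8\ell^2\tau w_{j-1}$. Using $w_{j-1}\le2P(x_{\le j-1})$ and (T3), we get
\[
\big|\Psi_{j-1}(c^{j-1};x_{(j-1,t]})-\Psi_j(c^j;x_{(j,t]})\big|\le16\ell^2L\tau\,P(x_{\le t}).
\]
Sum this over $j=1,\dots,t$. The first term of the telescoping sum is $\Psi_0(c^0;x_{\le t})=P(x_{\le t}\,\sigma)$. The last is $\sum_ac^t_aU_t(a,1)$, which is within $4\ell\tau P(x_{\le t})$ of its estimated version. Taking the positive part cannot increase the error. Since $t<n$, this proves \eqref{eq:predict}.

\emph{Step 5: all predictions.} Condition (T3), with both indices equal to $t+1$, gives $P(x_{\le t})\le LP(x_{\le t+1})$. By \eqref{eq:predict}, $o_{x_{t+1}}$ approximates $P(x_{\le t+1})$ with relative error at most $L\zeta$. Similarly, $\sum_\sigma o_\sigma$ approximates $P(x_{\le t})$ with relative error at most $b\zeta\le L\zeta$. Hence
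\[
\Big|\frac{Q(x_{t+1}\mid x_{\le t})}{P(x_{t+1}\mid x_{\le t})}-1\Big|\le3L\zeta=\frac{\eta}{4n}.
\]
By induction on $t$, every ratio $w_t/P(x_{\le t})$ lies in $[1-\eta/4,e^{\eta/4}]\subseteq[1/2,2]$, so the hypothesis of Step 4 is maintained. Thus $Q(x)\ge(1-\eta/4)P(x)$ for all typical $x$, and
\[
\|Q-P^J\|_1=2\sum_x\max(0,P(x)-Q(x))\le2(\eta/4+\eta/4)=\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $S=2n\ell b/(\rho\gamma\epsilon)$ and $\gamma_0=\gamma/(8n^5)$. We choose $\eta$ below. Set $\theta=\eta^{1/4}$ and take $\Lambda,G$ from Lemma~\ref{lem:regular}. Condition on weights for which the mixture is regular. Every call to a lemma uses fresh samples and fresh randomness.

We show by induction that each stored model has error at most $\eta$. Consider the round for $J$. All exponents written $O(1)$ below are absolute constants that do not depend on $\eta$. In Lemma~\ref{lem:extract} we have
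\[
\alpha_0=\big(1+30\Lambda^2n^3\gamma_0^{-1/2}\big)\eta^{1/4}\le S^{O(1)}\eta^{1/4}.
\]
Tensoring a dictionary with $\mathcal E$ extends it by one coordinate without changing its error or coefficient bound. So after Step 3 of the algorithm, every interval $I\subseteq J$ has a dictionary with
\[
D\le nb^2\ell^2,\qquad M\le(S/\eta)^{O(1)},\qquad\alpha=3\alpha_0 .
\]
When $|J|=1$, this uses no stored model. Each application of Lemma~\ref{lem:square} squares the quantity $2n\alpha$. After five applications,
\[
D\le S^{O(1)},\qquad M\le(S/\eta)^{O(1)},\qquad\alpha\le S^{O(1)}\eta^{8}.
\]
Lemma~\ref{lem:fit} now gives $\|F^I-P^I\|_1\le S^{c_1}\eta^8$, while Lemma~\ref{lem:compress} applies whenever this error is at most $S^{-c_2}\eta^5$. Here $c_1,c_2$ are absolute constants. Take $\eta=S^{-c_3}$, where the absolute constant $c_3\ge c_1+c_2$ is large enough that also $\alpha_0\le1$ and $\eta\le\epsilon$. Then $\|Q^J-P^J\|_1\le\eta$, which completes the induction.

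There are at most $n^2$ rounds. Each fails with probability at most $(2n^3+n^2+1)\gamma_0\le4n^3\gamma_0$, for a total of at most $\gamma/2$. Lemma~\ref{lem:regular} accounts for the other $\gamma/2$.

By Lemma~\ref{lem:compress}, every stored model runs in time $\poly(S)$, with the same polynomial in every round. Each atom used in a round is a tensor product of a bounded number of point masses and atoms from Lemma~\ref{lem:extract}. A call to it therefore also costs $\poly(S)$. Each round makes $\poly(S)$ calls and uses $\poly(S)$ samples and other operations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:real}]
Apply Lemma~\ref{lem:bins} with $\zeta=\epsilon/(2n)$ and replace each coordinate by the index of its cell. The result is a mixture of product distributions with the same weights, and its components do not depend on the weights. Learn it to error $\epsilon/2$ by Theorem~\ref{thm:main}. Then replace each index by an independent draw from the reference distribution of its cell. This map does not increase $\ell_1$ distances, and it sends the true discrete mixture to within $n\zeta=\epsilon/2$ of $P$.
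\end{proof}

\subsection{Exact Support Recovery}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
We may assume $\ell\ge2$. Put
\[
\Lambda=\frac{144\ell^2}{\rho\gamma^2},\qquad N=\Big\lceil\Lambda\ln\frac{10\ell}{\gamma}\Big\rceil,\qquad\xi=\Big(\frac{\gamma\epsilon}{10N\Lambda}\Big)^2,\qquad\eta=\frac{\xi}{40\Lambda^3}.
\]
For large $C$, we have $\ell^2e^{-\Delta/16}\le\gamma/10$ and $32\ell\Lambda^{3/2}e^{-\Delta/4}\le\xi/2$.

\emph{Two views.} Assign each coordinate independently to $A$ or $B$ by a fair coin. Each Hellinger term lies in $[0,1]$. By the Chernoff bound, except with probability $\ell^2e^{-\Delta/16}$, every pair of components has separation at least $\Delta/4$ on both sides. For $i\ne i'$ this gives
\[
\sum_x\sqrt{P_i^A(x)P_{i'}^A(x)}=\prod_{t\in A}\big(1-\mathsf H^2(P_{i,t},P_{i',t})\big)\le e^{-\Delta/4},
\]
and likewise on $B$. Reorder the coordinates so that $A,B$ are adjacent intervals. This order is independent of the weights. Run Theorem~\ref{thm:main} with error $\eta$ and failure probability $\gamma/2$. The success event in its proof includes $p_i\ge1/\Lambda$ for all $i$. Form the kernel $h$ of Lemma~\ref{lem:kernel}.

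\emph{A test for pairs.} For a string $x$ on either side, let $\pi_i(x)=p_iP_i(x)/P(x)$. Then $h^\star(x,z)=\sum_j\pi_j(x)\pi_j(z)/p_j$. If $P_i(x)>0$, then
\[
\pi_j(x)\le\min\big(1,\Lambda P_j(x)/P_i(x)\big)\le\sqrt{\Lambda P_j(x)/P_i(x)} .
\]
So on either side, $\E_{x\sim P_i}[1-\pi_i(x)]\le\ell\sqrt\Lambda\,e^{-\Delta/4}$.

Let $x\sim P_i^A$ and $z\sim P_{i'}^B$ be independent. By Markov's inequality, except with probability $\xi/2$, both $\pi_i(x)$ and $\pi_{i'}(z)$ are at least $1-1/(16\Lambda)$. In that case $h^\star(x,z)\ge3/4$ if $i=i'$. If $i\ne i'$, then $h^\star(x,z)\le\Lambda(\pi_i(z)+1-\pi_i(x))\le1/8$.

Since $|h-h^\star|\le\Lambda$, Lemma~\ref{lem:kernel} gives $\E_{P^A\otimes P^B}|h-h^\star|\le5\Lambda\eta$. Also $P_i^A\otimes P_{i'}^B\le\Lambda^2P^A\otimes P^B$. Hence $|h-h^\star|(x,z)\ge1/4$ has probability at most $20\Lambda^3\eta=\xi/2$. Declare two independent samples $x,x'$ to share a component if $h(x_A,x'_B)\ge1/2$. Whatever their components are, this test errs with probability at most $\xi$.

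\emph{Estimation.} Draw $N$ fresh samples. Each of the following fails with probability at most $\gamma/10$:
\begin{enumerate}
\item every component appears, since $\ell e^{-N/\Lambda}\le\gamma/10$;
\item all pairs are tested correctly, since $N^2\xi\le\gamma/10$;
\item given any one of these samples, its test against a fresh sample errs with probability at most $\sqrt\xi$, since $N\sqrt\xi\le\gamma/10$.
\end{enumerate}
Choose a representative $x^{(i)}$ of each class, and let $E_i=\{x':h(x^{(i)}_A,x'_B)\ge1/2\}$. Then $\|\mathbf 1_{E_i}P-p_iP_i\|_1\le\sqrt\xi$. It follows that $|P(E_i)-p_i|\le\sqrt\xi$ and
\[
\|P(\cdot\mid E_i)-P_i\|_1\le2\Lambda\sqrt\xi\le\epsilon/5 .
\]
In particular $P(E_i)\ge1/(2\Lambda)$. Empirical frequencies from polynomially many further samples estimate every $P(E_i)$, and every coordinate marginal of $P(\cdot\mid E_i)$, to error $\epsilon/2$ with failure probability $\gamma/10$. The failure probabilities sum to at most $\gamma$.
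\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $\mathcal T$ be the union of the supports, so $|\mathcal T|\le\ell k$. For each $t\in\mathcal T$, fix $i$ and $\sigma$ with $|P_{i,t}(\sigma)-P_0(\sigma)|\ge\delta/b$. Given all $q_j$ with $j\ne i$, the random variable $\sum_jq_j(P_{j,t}(\sigma)-P_0(\sigma))$ has density at most $b/(\rho\delta)$. With probability at least $1-\gamma/8$, its absolute value is at least $\rho\delta\gamma/(16b\ell k)$ for all $t\in\mathcal T$. Also $\sum_jq_j\le8\ell/\gamma$ with probability at least $1-\gamma/8$. On these events,
\[
\|P^{\{t\}}-P_0\|_\infty\ge\lambda\triangleq\frac{\rho\delta\gamma^2}{128b\ell^2k}\qquad\text{for all }t\in\mathcal T.
\]
For $t\notin\mathcal T$ the difference is zero. By Hoeffding's inequality, $O(\lambda^{-2}\log(nb/\gamma))$ samples identify $\mathcal T$ with failure probability $\gamma/4$.

The coordinates outside $\mathcal T$ are independent copies of $P_0$ and are independent of the rest. The set $\mathcal T$ does not depend on the weights. Theorem~\ref{thm:main}, applied to $P^{\mathcal T}$ with failure probability $\gamma/4$, therefore proves the first claim. For the second, apply Theorem~\ref{thm:param} to $P^{\mathcal T}$ with error $\delta/3$ and failure probability $\gamma/4$. Return the sets $\{t\in\mathcal T:\|\widehat P_{i,t}-P_0\|_1>\delta/2\}$.

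For real-valued coordinates, first discretize by Lemma~\ref{lem:bins} with
\[
\zeta=\min\Big(\frac\delta4,\frac1{16k^2},\frac{\epsilon}{2\ell k}\Big).
\]
The $\ell_1$ and Hellinger distances between discretized distributions equal those between the flattened ones. Each $\ell_1$ distance drops by at most $2\zeta$, so the discrete mixture is $(k,\delta/2)$-sparse with the same supports. Each Hellinger term changes by at most $2\sqrt\zeta$, because $\|\sqrt\mu-\sqrt{\mu'}\|_2^2\le\|\mu-\mu'\|_1$. Two components differ in at most $2k$ coordinates, so $\Delta$ drops by at most $1$. The finite case now applies with error $\epsilon/2$. We convert the model on $\mathcal T$ back as in Corollary~\ref{coro:real}, and use the known $P_0$ on the other coordinates.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:prelims}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Let $Z=\sum_iq_i$. Each of the events $Z\le6\ell/\gamma$ and $\min_iq_i\ge\rho\gamma/(6\ell)$ fails with probability at most $\gamma/6$. Together they give $p_i\ge1/\Lambda$.

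Put $G_0=12\ell n^3/(\rho\gamma\theta)$. Fix $i$, a pair $(A,B)$, and all $q_j$ with $j\ne i$. As a function of $q=q_i$, the matrix $ZP^{AB}$ equals
\[
K(q)=K(0)+q\,P_i^A(P_i^B)^\top .
\]
Call $q$ \emph{bad} if both
\[
\min_{\|g\|_\infty\le G_0}\|P_i^A-K(q)g\|_1>\theta\qquad\text{and}\qquad\min_{\|f\|_\infty\le G_0}\|P_i^B-K(q)^\top f\|_1>\theta .
\]
By the minimax theorem, the first minimum equals
\[
\max_{\|f\|_\infty\le1}\big(\langle f,P_i^A\rangle-G_0\|K(q)^\top f\|_1\big),
\]
and the second has the symmetric expression.

Suppose $q$ and $q'$ are both bad. Use the first condition at $q$ and the second at $q'$. We obtain functions $f,g$ bounded by $1$ such that
\[
u\triangleq\langle f,P_i^A\rangle>\theta+G_0\|K(q)^\top f\|_1,\qquad v\triangleq\langle g,P_i^B\rangle>\theta+G_0\|K(q')g\|_1 .
\]
Therefore
\[
|q-q'|\,uv=\big|f^\top(K(q)-K(q'))g\big|\le\|K(q)^\top f\|_1+\|K(q')g\|_1\le\frac{u+v}{G_0}.
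\]
Since $u,v>\theta$, we get $|q-q'|\le2/(G_0\theta)$. All bad values thus lie in one interval of this length, and $q_i$ is bad with probability at most $2/(\rho G_0\theta)$.

There are at most $\ell n^3$ triples $(i,A,B)$, so with probability at least $1-\gamma/6$ no bad value occurs. A witness for $K(q_i)$, multiplied by $Z$, is a witness for $P^{AB}$. It is bounded by $ZG_0\le G$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
We have
\[
h^\star(x,z)=\sum_{i=1}^\ell\frac{p_iP_i^A(x)}{P^A(x)}\cdot\frac{P_i^B(z)}{P^B(z)},
\]
which has rank at most $\ell$. The first factors sum to at most one and each second factor is at most $\Lambda$, so $0\le h^\star\le\Lambda$. Truncating a number at $\Lambda$ therefore cannot move it away from $h^\star(x,z)$. Using $P^{AB}=h^\star\cdot(P^A\otimes P^B)$, we obtain
\begin{align*}
\E_{Q^A\otimes Q^B}|h-h^\star|&\le\|Q^{AB}-h^\star\cdot(Q^A\otimes Q^B)\|_1\\
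&\le\|Q^{AB}-P^{AB}\|_1+\Lambda\|P^A\otimes P^B-Q^A\otimes Q^B\|_1\le3\Lambda\eta.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Repeat atoms if necessary, so that there are exactly $D$. Write $F_c=\sum_ac_a\phi_a$. Averaging the coefficient vectors of the components with weights $p_i$ gives $c^\star$ with $\|c^\star\|_1\le M$ and $\|F_{c^\star}-P^I\|_1\le\alpha$.

Let $\nu$ be the average of the models attached to the atoms, and put $\Phi(x)=(\phi_a(x)/\nu(x))_a\in[-D,D]^D$. For $u\in\R^D$ define
\[
g_u(x)=\sign\langle u,\Phi(x)\rangle,\qquad\mu(u)=\E_\nu[g_u\Phi].
\]
Then $\langle c,\mu(u)\rangle=\langle g_u,F_c\rangle$, and in particular $\langle u,\mu(u)\rangle=\|F_u\|_1$. Let $\widehat\mu(u)$ be the empirical version of $\mu(u)$ on a sample from $\nu$. By Lemma~\ref{lem:uniform} and Markov's inequality, a sample of polynomial size gives
\[
\|\widehat\mu(u)-\mu(u)\|_\infty\le\alpha/M\qquad\text{for all }u
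\]
with probability at least $1-\gamma_0/2$.

The set $\mathcal Z=\{\widehat\mu(u):u\in\R^D\}$ is finite. The linear function $\langle u,\cdot\rangle$ is maximized over $\mathcal Z$ at $\widehat\mu(u)$, where its value is the empirical mean of $|\langle u,\Phi\rangle|$. This shows that we can optimize linear functions over $\mathcal Z$, and that $\mathcal Z$ has the same span as the sampled vectors $\Phi(x)$. Apply Lemma~\ref{lem:spanner} within this span. It gives $u_1,\dots,u_r$, with $r\le D$, such that every $\widehat\mu(u)$ is a combination of the $\widehat\mu(u_j)$ with coefficients in $[-2,2]$.

Using samples from $P$, compute estimates $e_j$ of $\E_{P^I}g_{u_j}$ to error $\alpha$, with total failure probability $\gamma_0/2$. By linear programming, find $c$ with
\[
\|c\|_1\le M,\qquad|\langle c,\widehat\mu(u_j)\rangle-e_j|\le3\alpha\quad\text{for all }j\in[r].
\]
The vector $c^\star$ is feasible. For $u=c-c^\star$ we have $\|u\|_1\le2M$ and $|\langle u,\widehat\mu(u_j)\rangle|\le6\alpha$. Hence
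\[
\|F_c-F_{c^\star}\|_1=\langle u,\mu(u)\rangle\le2\alpha+\langle u,\widehat\mu(u)\rangle\le2\alpha+12D\alpha .
\]
Adding the error of $F_{c^\star}$ gives $\|F_c-P^I\|_1\le15D\alpha$.
\end{proof}

\section{Technical Lemmas}\label{app:technical}

\begin{lemma}[Awerbuch and Kleinberg \cite{ak}]\label{lem:spanner}
Let $\mathcal Z$ be a compact set that spans $\R^r$. With an oracle for maximizing linear functions over $\mathcal Z$, one can find $z_1,\dots,z_r\in\mathcal Z$ such that every point of $\mathcal Z$ is a linear combination of them with coefficients in $[-2,2]$. This takes $\poly(r)$ operations and oracle calls, and the $z_j$ are among the answers of the oracle.
\end{lemma}

\begin{lemma}\label{lem:span}
Let $v_0,\dots,v_N$ be independent and identically distributed vectors in $\R^\ell$. With probability at least $1-\ell/(N+1)$, we can write $v_0=\sum_{a=1}^Nc_av_a$ with $\|c\|_1\le\ell$.
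\end{lemma}

\begin{proof}
Among the $N+1$ vectors, choose a basis of their span with maximum volume. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$. So at most $\ell$ of the vectors lack a representation of the required kind in terms of the others. By symmetry, $v_0$ is one of them with probability at most $\ell/(N+1)$.
\end{proof}

\begin{lemma}\label{lem:uniform}
Let $\Phi_1,\dots,\Phi_N$, with $N\ge2$, be independent copies of a random vector $\Phi\in[-D,D]^D$. Then
\[
\E\sup_{u\in\R^D}\Big\|\frac1N\sum_{j=1}^N\sign\langle u,\Phi_j\rangle\,\Phi_j-\E\big[\sign\langle u,\Phi\rangle\,\Phi\big]\Big\|_\infty=O\Big(D^2\sqrt{\frac{D\log N}{N}}\Big).
\]
\end{lemma}

\begin{proof}
By Sauer's lemma, the sample admits at most $(N+1)^D$ sign patterns as $u$ varies. For one coordinate, symmetrization and the maximal inequality for finitely many Rademacher sums give the bound $O(D\sqrt{D\log N/N})$. Sum over the $D$ coordinates.
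\end{proof}

\begin{lemma}\label{lem:bins}
Let $\zeta\in(0,1]$. In either case of Assumption~\ref{as:real}, there is an explicit partition into $O(R^2/\zeta^2)$ cells, each with a reference distribution supported on it, such that the following holds. Flatten a coordinate distribution by keeping the mass of each cell and replacing its conditional law there by the reference distribution. This changes it by at most $\zeta$ in $\ell_1$ distance.
\end{lemma}

\begin{proof}
The complement of $[-4R/\zeta,4R/\zeta]$ is one cell, with any fixed reference distribution. It has mass at most $\zeta/4$ and contributes error at most $\zeta/2$. In the integer case, the other cells are singletons. Otherwise they are intervals of length at most $\zeta/(2R)$ with uniform reference distributions. On each interval the error is at most its length times the variation of the density there, and these errors sum to at most $\zeta/2$.
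\end{proof}

\end{document}
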